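# On the Kernels for Which the Marginal Likelihood Hyper-parameter Estimator Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regularized least squares with a fixed number of regression parameters, generalized cross validation (GCV) is asymptotically optimal (a.o.), whereas the marginal likelihood (ML) method is known to be a.o. only in a few special cases. We ask for which kernels and regressors the two methods have the same limit. If the regularization matrix is a linear combination of given matrices, the limits agree when these matrices span a Jordan algebra whose unit is the limiting Gram matrix. Otherwise ML fails to be a.o. for almost every true parameter. For nonlinearly parameterized kernels we prove a similar dichotomy under a rank condition, and we classify locally the kernels with a free scale that fall on its positive side. In particular, no choice of regressors makes ML a.o. for the TC or DC kernel, once the model order is at least 10 or 15, respectively.

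## 1 Introduction

Let the data satisfy
$$y=X\beta+\varepsilon ,$$
where $X\in\mathbb R^{n\times p}$ is deterministic and the entries of $\varepsilon$ are i.i.d. with mean zero and known variance $\sigma^2$. The dimension $p$ is fixed, and $X^TX/n$ tends to a positive definite matrix $\Sigma$. A positive definite kernel matrix $K(\eta)$, with hyper-parameter $\eta\in\Omega\subset\mathbb R^m$, defines the regularized least squares estimator
$$\widehat\beta(\eta)=(X^TX+\sigma^2K(\eta)^{-1})^{-1}X^Ty .$$

### 1.1 The Two Limiting Criteria

The risk $n^{-1}E\|X\widehat\beta(\eta)-X\beta\|^2$ equals $\sigma^2p/n+\sigma^4W(\eta)/n^2+o(n^{-2})$, where
$$W(\eta)=\beta^TK^{-1}\Sigma^{-1}K^{-1}\beta-2\,{\rm Tr}(\Sigma^{-1}K^{-1}).$$
Mu, Chen and Ljung [1] call an estimator of $\eta$ a.o. if it approaches the minimizers of $W$. They call it a.o. to the first order if the stationary points of its criterion approach those of $W$. They establish the first property for GCV and the second for leave-one-out cross validation, and they also treat other ways of splitting the data.

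The ML criterion has a different limit [2, Proposition 9],
$$V(\eta)=\beta^TK^{-1}\beta+\log\det K .$$
For this reason ML is described in [1] as not a.o. in general.

### 1.2 Earlier Work

Some exceptions are known. When $X^TX=nI$, ML is a.o. for ridge regression and for the diagonal kernel [2, Propositions 6 and 7]; see [3] for block versions. Later work gives the limit distribution of the ML estimator [4] and the excess mean squared error of both methods [5], but does not determine when their limits agree.

After a change of coordinates, $W$ is the score matching criterion [6] of the prior $N(0,K)$, evaluated at the single observation $\beta$. The connection between score matching and estimation at low noise is due to Hyvärinen [7]. Forbes and Lauritzen [8] proved that score matching and maximum likelihood coincide when the precision matrices form a Jordan algebra. This is the closest earlier result, and it supplies the sufficiency half of Theorem 1. Jordan algebras of covariance matrices go back to Seely [9] and Jensen [10].

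### 1.3 Problem Statement

We ask for all pairs $(K(\cdot),\Sigma)$ for which ML is a.o., even if only on a set of $\beta$ of positive measure.

The difficulty is that there is only one vector $\beta$. If $\beta\beta^T$ were replaced by a sample covariance matrix of full rank, necessity would follow from elementary linear algebra. Here the vectors $\beta$ that make a given $\eta$ stationary typically form a set of dimension $p-m$, which is finite when $m=p$. To our knowledge, the necessity results and the classification below are new.

Section 2 defines agreement of the two methods, Section 3 reviews Jordan algebras, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendices.

## 2 Definition of Agreement

**Assumption 1.** The set $\Omega$ is open and connected, $K$ is real analytic, and the tangent space
$$\mathcal T_\eta={\rm span}\{\partial K/\partial\eta_1,\dots,\partial K/\partial\eta_m\}$$
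has dimension $m$ for every $\eta\in\Omega$.

This assumption is in force throughout.

**Definition 1.** The agreement set $\mathcal E$ consists of the $\beta\in\mathbb R^p$ for which $V$ and $W$ have a common stationary point in $\Omega$.

**Remark 1.** Up to terms free of $\eta$, the ML criterion is
$$\widehat\beta_{\rm LS}^T\big(K+\sigma^2(X^TX)^{-1}\big)^{-1}\widehat\beta_{\rm LS}+\log\det\big(K+\sigma^2(X^TX)^{-1}\big),$$
where $\widehat\beta_{\rm LS}$ is the least squares estimator. This criterion and its gradient converge in probability to $V$ and $\nabla V$, uniformly on compact sets.

Suppose that $\eta$ is sought in a compact subset of $\Omega$ and that, as in [1], the minimizers of $W$ are interior points. Then for $\beta\notin\mathcal E$, ML is neither a.o. nor a.o. to the first order. If $V$ and $W$ have the same unique minimizer, ML is a.o.

We use the normalized quantities
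$$u=\Sigma^{1/2}\beta,\qquad Q=\Sigma^{1/2}K\Sigma^{1/2},\qquad P=Q^{-1},\qquad T_\eta={\rm span}\{\partial P/\partial\eta_i\}.$$
Then $W=\|Pu\|^2-2{\rm Tr}P$ and, up to a constant, $V=u^TPu-\log\det P$. The stationarity conditions for $V$ and $W$ are, respectively,
$$u^TAu={\rm Tr}(AQ)\quad\text{for all }A\in T_\eta,\tag{1}$$
$$Pu\cdot Au={\rm Tr}A\quad\text{for all }A\in T_\eta.\tag{2}$$

## 3 Brief Review of Jordan Algebras

Give matrices the inner product ${\rm Tr}(A^TD)$, and write $A\circ D=(AD+DA)/2$. A linear space $L$ of symmetric matrices is a *Jordan algebra* if it is closed under $\circ$, or equivalently under squaring. If it contains a positive definite matrix, it contains $I$ and the inverses of its invertible elements.

Every such algebra is a direct sum of simple ones. The simple ones are isomorphic to the real line, to a spin factor, or to the Hermitian matrices over the real numbers, complex numbers or quaternions [10]. We write $\pi_L$ for the orthogonal projection onto $L$.

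Condition (1) says that $uu^T-Q$ is orthogonal to $T_\eta$. Condition (2) says that it is orthogonal to $P\circ T_\eta$. The map $A\mapsto P\circ A$ is invertible, so (1) and (2) are equivalent whenever
$$P\circ T_\eta\subset T_\eta .\tag{3}$$
In the original coordinates, (3) reads
$$\Sigma^{-1}K^{-1}D+DK^{-1}\Sigma^{-1}\in\mathcal T_\eta\quad\text{for all }D\in\mathcal T_\eta .\tag{4}$$

## 4 Main Results

### 4.1 Linearly Parameterized Regularization Matrices

The first theorem covers ridge regression, generalized ridge regression and arbitrary weighted sums of quadratic penalties. It places no restriction on $m$, $p$ or the ranks of the penalties.

**Theorem 1.** Let $K(\eta)^{-1}=\sum_{i=1}^m\eta_iR_i$ with $R_i$ symmetric, and let $\mathcal R={\rm span}\{R_i\}$. Consider the condition
$$R_i\Sigma^{-1}R_j+R_j\Sigma^{-1}R_i\in\mathcal R\quad\text{for all }i,j,\tag{5}$$
which says that $L=\Sigma^{-1/2}\mathcal R\Sigma^{-1/2}$ is a Jordan algebra.

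1) If (5) holds, then $V$ and $W$ have the same stationary points for every $\beta$. There is at most one. It satisfies $Q=\pi_L(uu^T)$ and is the unique global minimizer of both criteria.

2) If (5) fails, then $\mathcal E$ has Lebesgue measure zero.

The next proposition identifies the regressors for which (5) holds. It also shows that asymptotic agreement forces agreement in finite samples when $X^TX=n\Sigma$.

**Proposition 1.** In the setting of Theorem 1:

1) Condition (5) holds if and only if $\Sigma\in\mathcal R$ and the inverses of the positive definite elements of $\mathcal R$ span a space of dimension $m$.

2) Suppose that (5) holds and $X^TX=n\Sigma$. Over the positive semidefinite $Q\in L$, the ML and $C_p$ criteria have the common minimizer
$$\widehat Q=\big(\pi_L(\widehat u\widehat u^T)-\sigma^2I/n\big)_+,\qquad \widehat u=\Sigma^{1/2}\widehat\beta_{\rm LS},$$
where $(\cdot)_+$ replaces negative eigenvalues by zero.

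**Remark 2.** Thus the kernel family must be linear in both $K$ and $K^{-1}$, and its span must contain $\Sigma^{-1}$. For ridge regression, (5) means that $\Sigma$ is a multiple of $I$. For the diagonal kernel, it means that $\Sigma$ is diagonal.

### 4.2 General Kernels

**Assumption 2.** For every $\eta\in\Omega$, every nonzero matrix in $\mathcal T_\eta$ has rank greater than $4m$.

**Theorem 2.** Under Assumption 2 the following hold.

1) If (4) holds on $\Omega$, then $V$ and $W$ have the same stationary points for every $\beta$.

2) If (4) fails at some point of $\Omega$, then $\mathcal E$ has Lebesgue measure zero.

**Remark 3.** Assumption 2 cannot simply be dropped. Let $p=3$ and $P=c\,O\,{\rm diag}(1,2,3)\,O^T$, where $c>0$ and $O$ ranges over a chart of the rotation group. If $u$ is an eigenvector for the eigenvalue $2c$ and $2c\|u\|^2=3$, then (1) and (2) both hold. So $\mathcal E$ has interior points. Yet $P^2\notin T_\eta$, so (3) fails.

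We apply Theorem 2 to the TC and DC kernels of [11], the first of which is used in the simulations of [1]:
$$K^{\rm TC}_{ij}=c\mu^{\max(i,j)},\qquad K^{\rm DC}_{ij}=c\mu^{(i+j)/2}\rho^{|i-j|},\qquad c>0,\ 0<\mu<1,\ |\rho|<1 .$$

**Corollary 1.**

1) For the TC kernel with $p\ge10$ and the DC kernel with $p\ge15$, the set $\mathcal E$ has measure zero for every $\Sigma$.

2) Let $K=\sum_i\eta_iK_i$ satisfy Assumption 2. If all the matrices $K_i\Sigma K_j+K_j\Sigma K_i$ lie in ${\rm span}\{K_i\}$, then $V$ and $W$ have the same stationary points for every $\beta$. Otherwise $\mathcal E$ has measure zero.

### 4.3 Classification of the Kernels Satisfying (4)

We say that the kernel has a *free scale* if $K(\eta)\in\mathcal T_\eta$ for all $\eta$. A *flag* is a tuple $\Pi=(\Pi_1,\dots,\Pi_r)$ of mutually orthogonal projections with sum $I$.

**Theorem 3.** Suppose that the kernel has a free scale and satisfies (4) on $\Omega$. Near each point of an open dense subset of $\Omega$, the matrices $P(\eta)$ are exactly
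$$P=\sum_{a=1}^r\lambda_a\Pi_a,\qquad \lambda\in\Lambda,\quad \Pi\in\mathcal F,\tag{6}$$
where $\Lambda\subset\mathbb R^r$ is an open set of vectors with distinct positive entries and $\mathcal F$ is a manifold of flags.

Moreover, there is a fixed orthogonal decomposition $\mathbb R^p=H_0\oplus\dots\oplus H_k$, invariant under every $\Pi_a$, with these properties:

1) The restrictions of $\Pi$ to the different $H_j$ vary independently.

2) On $H_0$, which may be zero, the $\Pi_a$ belong to a fixed matrix algebra $\mathcal A$ that is closed under transposition. The flag ranges over an open part of an orbit of the orthogonal matrices in $\mathcal A$.

3) On each other $H_j$, at most two of the $\Pi_a$ are nonzero.

Conversely, every family of this form satisfies (4).

**Remark 4.** In particular $r\le m$: each distinct eigenvalue of $\Sigma K$ needs its own hyper-parameter. On $H_0$, the family consists locally of the elements of a Jordan algebra with a prescribed pattern of multiplicities.

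**Remark 5.** The pieces in 3) can be arbitrarily nonlinear. Let $P=\lambda_1\Pi+\lambda_2(I-\Pi)$, where $\Pi$ ranges over any set of projections of rank $p/2$, and put $s=\|\Pi u\|^2/\|u\|^2$. For $0<s<1$, minimizing over $\lambda$ gives
$$V=\frac p2\log\big(s(1-s)\big)+\text{const},\qquad W=-\frac{p^2}{4\|u\|^2s(1-s)} .$$
Both increase with $s(1-s)$, so here the global minimizers agree too. For general nonlinear families, Theorem 2 asserts agreement of the stationary points only.

## 5 Conclusions

For linearly parameterized regularization matrices, and for all kernels satisfying Assumption 2, the limiting ML and GCV equations either have the same solutions for every true parameter or have no common solution for almost every one. With a free scale, the first case arises only from Jordan algebras and families with two eigenvalues. For the TC and DC kernels it cannot be reached by any design of the experiment. Minima on the boundary of $\Omega$, and nonlinear kernels with tangent matrices of low rank, are not covered by the necessity results.

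## Appendix A: Proofs of Results

### A.1 Proof of Theorem 1

If $L$ is a Jordan algebra, then (3) holds and $Q\in L$, so (1) and (2) both read $Q=\pi_L(uu^T)$. The function $V$ is strictly convex in $P$. When a stationary point exists, so is $W$, because $\|Au\|^2={\rm Tr}(A^2Q)>0$ for nonzero $A\in L$. This proves 1), which is the result of [8].

For 2), suppose that $\mathcal E$ is not null. We show that $L$ is closed under squaring. Let $U_0$, $P(u)$, $F$, $g=\nabla F$ and $B=\nabla^2F=P-2N$ be as in Lemma B1.

By analyticity, (2) holds with $P=P(u)$ on a whole connected component $U$ of $U_0$. Taking $A=P$ in (1) and (2) gives
$$u^TPu=p,\qquad \|g\|^2={\rm Tr}P,\qquad \log\det P=p-2F .\tag{A1}$$

Condition (2) says that, for $A\in L$, the derivative of $F$ along the vector field $Au$ is the constant ${\rm Tr}A$. Commutators of such fields therefore annihilate $F$. Hence, for every $M$ in the Lie algebra $\mathfrak g$ generated by $L$,
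$$g\cdot Mu={\rm Tr}M,\qquad BMu=-M^Tg\qquad\text{on }U .\tag{A2}$$
The second identity is the derivative of the first.

**Step 1: a point $v$ with $P(v)=I$.** The choice of this point follows the idea of Kempf and Ness [12].

The function $F$ is upper semicontinuous and equals $-\infty$ on the boundary of the cone $U$. So it attains its maximum over the unit vectors of $U$, and there $g=Pu$ is a positive multiple of $u$. By rescaling we obtain $v\in U$ with $g(v)=v$ and
$$h\cdot Bh\le\|h\|^2\quad\text{for }h\perp v .$$

Let $A\in L$ and let $M\in\mathfrak g$ be symmetric. The first identity in (A2), applied to $[A,[A,M]]$ at $v$, gives
$$Av\cdot MAv=A^2v\cdot Mv .\tag{A3}$$

Put $H=Lv$, which contains $v$, and write $P=P(v)$.

- By (A2), $B=-I$ on $H$. Since $N$ has range in $H$, the matrix $P=B+2N$ preserves $H$.
- By (A3) with $M=P$, we have $P=I$ on $H$.
- On $H^\perp$ we have $N=0$, so $P=B\preceq I$ there.

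Finally, (A1) gives ${\rm Tr}P=\|v\|^2=p$. Hence $P(v)=I$, and in particular $I\in L$.

**Step 2: the structure at $v$.** Let $u\in U$ be any point with $P(u)=I$, and let $e_u:L\to\mathbb R^p$ be the map $A\mapsto Au$. By Lemma B1, $N=e_ue_u^*$. By (A2), $B=I-2N$ equals $-I$ on $Lu$. So $N$ is the orthogonal projection onto $Lu$, and
$$e_u\text{ is isometric on the orthogonal complement of its kernel.}\tag{A4}$$

Write $L=L_0\oplus L_1$ orthogonally, with $L_0=\ker e_v$. We record two further consequences of (A2).

- For $M\in\mathfrak g$, we have $Mv\in H$ if $M$ is symmetric, and $Mv\in H^\perp$ if $M$ is skew.
- For $Z\in L_0$, differentiating $BZu=-Zg$ at $v$ gives $BZ+ZB=0$. So $Z$ maps $H$ into $H^\perp$ and $H^\perp$ into $H$.

**Step 3: a second-order expansion.** Fix $A\in L_1$, and put $u_t=e^{tA}v$ for small $t$. By (A2), $g(u_t)=e^{-tA}v$. By Lemma B1 and (A4), there is $C\in L$ with
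$$P_t:=P(u_t)=I-2tA+2t^2C+O(t^3).$$
Comparing coefficients of $t^2$ in $P_tu_t=e^{-tA}v$ gives
$$A^2v=Cv\in H .\tag{A5}$$

For $D\in L$, compare coefficients of $t^2$ in $u_t^TDu_t={\rm Tr}(DP_t^{-1})$. By (A3) and (A5), this gives
$$Cv\cdot Dv=2{\rm Tr}(DA^2)-{\rm Tr}(DC).$$
In view of (A4),
$${\rm Tr}(DC)={\rm Tr}(DA^2)\ \ (D\in L_1),\qquad {\rm Tr}(ZC)=2{\rm Tr}(ZA^2)\ \ (Z\in L_0).\tag{A6}$$

**Step 4: ${\rm Tr}(ZA^2)=0$ for $A\in L_1$ and $Z\in L_0$.** Polarizing (A5), we can write, for $D,E\in L_1$,
$$DEv=(D*E)v+\omega(D,E),$$
where $D*E=E*D\in L_1$ and $\omega(D,E)=\tfrac12[D,E]v\in H^\perp$. By (A4), the map $E\mapsto A*E$ is self-adjoint on $L_1$.

Let $(A_i)$ be an orthonormal basis of $L_1$, so that $(A_iv)$ is an orthonormal basis of $H$. Put $z(D)=ZDv\in H^\perp$ and
$$s_1=\sum_i\omega(A,A*A_i)\cdot z(A_i)=\sum_i\omega(A,A_i)\cdot z(A*A_i),$$
$$s_2=\sum_i\omega(A,A_i)\cdot Az(A_i),\qquad s_3=\sum_i\omega(A,A_i)\cdot A_iz(A),$$
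$$s_4=\sum_i\omega(A,A_i*A_i)\cdot z(A).$$

Since $Z=NZ+ZN$, every symmetric $S$ satisfies ${\rm Tr}(ZS)=2\sum_iSA_iv\cdot z(A_i)$. Taking $S=A^2$, and then $S=D\in L_1$, gives
$${\rm Tr}(ZA^2)=2(s_1+s_2),\qquad \sum_i\omega(D,A_i)\cdot z(A_i)=0 .\tag{A7}$$

For $D,E\in L_1$, the vector $[D,[D,E]]v$ lies in $H$. Expanding it shows that, for every $w\in H^\perp$,
$$w\cdot\big\{\omega(E,D*D)-\omega(D,D*E)+3D\,\omega(D,E)\big\}=0 .\tag{A8}$$
We now obtain four relations, each by summing over $i$.

(a) In (A8) take $D=A$, $E=A_i$ and $w=z(A_i)$. The first term sums to zero by (A7). Hence $s_1=3s_2$.

(b) In (A8) take $D=A_i$, $E=A$ and $w=z(A)$. The middle term sums to zero, because $\omega$ is antisymmetric and $E\mapsto A*E$ is self-adjoint. Hence $s_4=3s_3$.

(c) The vector
$$[A,[A_i,Z]]v=-Az(A_i)-A_iz(A)+z(A*A_i)+Z\omega(A_i,A)$$
lies in $H$, and so does its last term. Pairing it with $\omega(A,A_i)$ gives $s_1=s_2+s_3$.

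(d) Apply (A3) to $A_i$ and $M=[A,[A,Z]]=A^2Z-2AZA+ZA^2$. The left sides sum to $2(s_1+s_2)-4s_1$. Since $Mv=-2Az(A)+z(A*A)$ and $A_i^2v\in H$, the right sides sum to $-2s_4$. Hence $s_1=s_2+s_4$.

Relations (b), (c) and (d) give $s_3=s_4=0$ and $s_1=s_2$. Then (a) gives $s_1=s_2=0$, and (A7) proves the claim.

It follows from (A6) that $C=\pi_L(A^2)$ and $C\in L_1$.

**Step 5: $L_1$ is closed under squaring.** By (A1), (A2) and condition (1) for the matrix $I$,
$${\rm Tr}P_t=\|e^{-tA}v\|^2,\qquad {\rm Tr}P_t^{-1}=\|e^{tA}v\|^2,\qquad \log\det P_t=-2t\,{\rm Tr}A .$$
So ${\rm Tr}(\sinh G_t-G_t)$ is an odd function of $t$, where
$$G_t=\log P_t=-2tA+2t^2(C-A^2)+O(t^3).$$
Its coefficient of $t^4$ must vanish. This coefficient is
$$4\,{\rm Tr}\big(A^2(C-A^2)\big)=-4\|A^2-\pi_L(A^2)\|^2 .$$
Hence $A^2=C\in L_1$.

**Step 6: $L_0=0$.** Near $v$, the set
$$\mathcal M=\{u:\ u^TAu={\rm Tr}A\text{ for all }A\in L_1\}$$
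is a manifold with normal space $L_1u$. Its tangent space at $v$ is $H^\perp$.

For $u\in\mathcal M$, put $D=P(u)-I$. By (A1) and (1), as $u\to v$,
$$\|Du\|^2={\rm Tr}(P-2I+Q)={\rm Tr}(DQD)=(1+o(1))\|D\|^2 .$$
On the other hand, (1) shows that $Q-I=-D+O(\|D\|^2)$ is orthogonal to $L_1$. So the $L_1$-component of $D$ is $O(\|D\|^2)$, while its $L_0$-component annihilates $v$. Thus $\|Du\|=o(1)\|D\|$. The two estimates force $P(u)=I$ on $\mathcal M$ near $v$.

Let $Z\in L_0$. By (1), $u^TZu$ is constant on $\mathcal M$ near $v$. So at each such $u$ we have $Zu=Au$ for some $A\in L_1$. By Step 5, $\|Au\|^2={\rm Tr}A^2$. By (A4), $A$ is then orthogonal to $\ker e_u$, which contains $Z-A$. Since also $A\perp Z$, we get $A=0$.

Hence $Zu=0$ on $\mathcal M$ near $v$, and $Z$ vanishes on $H^\perp$. As $Z$ is symmetric and maps $H$ into $H^\perp$, it is zero. Therefore $L=L_1$ is a Jordan algebra. ∎

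### A.2 Proof of Proposition 1

1) If $L$ is a Jordan algebra, it contains $I$ and is closed under inversion, which gives one direction.

Conversely, let $I\in L$, and let the inverses of the positive definite elements of $L$ span a space $L'$ of dimension $m$. Expanding $(I-tA)^{-1}\in L'$ shows that $A,A^2\in L'$ for all $A\in L$. So $L'=L$, and $L$ is closed under squaring.

2) Put $\tau=\sigma^2/n$, $S=\pi_L(\widehat u\widehat u^T)$ and $D=(Q+\tau I)^{-1}$. Then $D$ ranges over the elements of $L$ with $0\prec D\preceq I/\tau$. Up to increasing affine maps, the two criteria are the convex functions
$${\rm Tr}(DS)-\log\det D,\qquad {\rm Tr}(D^2S)-2{\rm Tr}D .$$

At $\widehat D=(\widehat Q+\tau I)^{-1}\in L$, both gradients are negative multiples of $(\tau I-S)_+$. On the range of this matrix, $\widehat D=I/\tau$. Hence both gradients have a nonnegative inner product with $D-\widehat D$ for every feasible $D$. ∎

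### A.3 Proof of Theorem 2

Part 1) was shown in Section 3. For 2), note that the nonzero elements of $T_\eta$ also have rank greater than $4m$.

Let $\mathcal N$ be the set of $u$ such that $Au=0$ for some $\eta$ and some nonzero $A\in T_\eta$. Locally in $(\eta,A)$ we can choose $4m+1$ independent rows of $A$. So the triples $(\eta,A,u)$ with $Au=0$ lie in countably many manifolds of dimension $2m+p-(4m+1)<p$. Hence $\mathcal N$ is null.

Let $\mathcal I$ be the set of pairs $(\eta,u)$ for which (1) holds and $A\mapsto Au$ is injective on $T_\eta$. The derivative of the equations (1) with respect to $u$ is then onto. So $\mathcal I$ is an analytic manifold of dimension $p$, and its projection to $\Omega$ is a submersion.

Suppose that $\mathcal E$ is not null. The part of $\mathcal I$ on which (2) holds projects onto a set containing $\Sigma^{1/2}\mathcal E\setminus\mathcal N$, so it is not null in $\mathcal I$. By Fubini's theorem, for a non-null set of $\eta$, condition (2) holds on a non-null part of the fibre over $\eta$. By analyticity, it holds on a connected component $\mathcal M$ of that fibre.

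For $A\in T_\eta$, the form $u^T(P\circ A)u$ is thus constant on $\mathcal M$. Lemma B2 gives $P\circ A\in T_\eta$. So (3) holds on a non-null set of $\eta$. Since (3) is the vanishing of certain minors, which are analytic in $\eta$, it holds on all of $\Omega$. ∎

### A.4 Proof of Corollary 1

1) We first check Assumption 2. Let $1_k$ be the vector with ones in its first $k$ positions and zeros elsewhere. Then
$$K^{\rm TC}=\sum_kw_k1_k1_k^T,\qquad w_k=c\mu^k(1-\mu)\ \ (k<p),\qquad w_p=c\mu^p .$$
A tangent matrix has weights $w_k(a+b\,\partial_\mu\log w_k)$. The numbers $\partial_\mu\log w_k$ are distinct, so its rank is at least $p-1>8$ unless $a=b=0$.

For the DC kernel, $(K^{-1})_{ij}=c'\mu^{-(i+j)/2}G_{ij}$ with $c'=1/(c(1-\rho^2))$. Here $G$ is tridiagonal, with off-diagonal entries $-\rho$ and diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$. A tangent matrix is therefore congruent to the tridiagonal matrix with entries
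$$(a+b(i+j))G_{ij}+d\,\partial_\rho G_{ij},\qquad (a,b,d)\ne0 .$$
Its off-diagonal entries are affine in $i$.

- If they are not all zero, at most one vanishes, and the rank is at least $p-2$.
- If they are all zero, then $b\rho=0$ and $d=-a\rho$, and at most one diagonal entry vanishes.

In both cases the rank is at least $p-2>12$.

Now suppose that (4) holds on $\Omega$. Taking $D=K$ gives $\Sigma^{-1}\in\mathcal T_\eta$. Both kernels have $K_{ii}=c\mu^i$, so for every $\mu$ the entries $q_i=(\Sigma^{-1})_{ii}$ have the form $(a+bi)\mu^i$. Then $q_3-2\mu q_2+\mu^2q_1=0$ for all $\mu\in(0,1)$, which contradicts $q_1>0$. Theorem 2 gives the claim.

2) Let $L'=\Sigma^{1/2}{\rm span}\{K_i\}\Sigma^{1/2}$. Condition (4) says that $Q^{-1}\circ L'\subset L'$. This holds if $L'$ is a Jordan algebra.

Conversely, if it holds on $\Omega$, then by analyticity it holds for all positive definite $Q\in L'$. Thus $I=Q^{-1}\circ Q\in L'$. Taking $Q=I+tA$ and differentiating at $t=0$ gives $A\circ L'\subset L'$ for $A\in L'$. Now apply Theorem 2. ∎

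### A.5 Proof of Theorem 3

We work locally on an open dense set where the eigenvalue multiplicities of $P$, and the dimensions of the spaces defined below, are constant.

**Step 1: the eigenvalues are free.** Write $P=\sum_a\lambda_a\Pi_a$ with distinct $\lambda_a$. Since $P\in T_\eta$, condition (3) puts all powers of $P$ in $T_\eta$, and hence all the $\Pi_a$. These span the kernel of the differential of $P\mapsto\Pi$. The constant rank theorem gives (6), with $\dim\mathcal F=m-r$.

A tangent vector of $\mathcal F$ has the form $\dot\Pi_a=[\xi,\Pi_a]$ for a unique skew matrix $\xi$ with zero diagonal blocks. Identify it with $\xi$, and call the tangent space $\mathfrak m$. Then
$$T_\eta={\rm span}\{\Pi_a\}\oplus[\mathfrak m,P].$$
The map $A\mapsto P\circ A$ multiplies the block $\{a,b\}$ by $(\lambda_a+\lambda_b)/2$. For generic $\lambda$ these numbers are distinct. Hence (3) holds throughout (6) if and only if
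$$\mathfrak m=\bigoplus_{a<b}\mathfrak m_{ab},\tag{A9}$$
where $\mathfrak m_{ab}$ consists of the elements of $\mathfrak m$ supported on the block $\{a,b\}$. Families with properties 1) to 3) satisfy (A9), which proves the converse.

**Step 2: brackets.** For a vector field $\xi$ on $\mathcal F$ and a matrix function $G$, put $\nabla_\xi G=\partial_\xi G-[\xi,G]$. This derivation commutes with transposition and annihilates the $\Pi_a$, so it preserves blocks. Call a family of matrix spaces *parallel* along $\xi$ if $\nabla_\xi$ preserves its sections.

The Lie bracket of two vector fields $\xi,\zeta$ acts on $\Pi_a$ as the commutator with
$$\nabla_\xi\zeta-\nabla_\zeta\xi+[\xi,\zeta],\tag{A10}$$
where the last term is the matrix commutator. If $\xi$ and $\zeta$ belong to different summands of (A9), the three terms lie in different off-diagonal blocks or vanish. So each belongs to $\mathfrak m$. With $S_{ab}=\Pi_a\mathfrak m\Pi_b=S_{ba}^T$, this gives:

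(i) $S_{ab}S_{bc}\subset S_{ac}$ for distinct $a,b,c$;

(ii) $S_{ab}$ is parallel along $\mathfrak m_{cd}$ whenever $\{c,d\}\ne\{a,b\}$.

**Step 3: the algebra $\mathcal A$.** Let $J_{ab}=\sum_{c\ne a,b}S_{ac}S_{cb}$, where products denote linear spans. Let $S'_{ab}$ be its orthogonal complement in $S_{ab}$.

If $D\in S'_{ab}$ and $E\in S_{bc}$ with $c\ne a$, then $DEE^T\in J_{ab}$. So $\|DE\|^2={\rm Tr}(D^TDEE^T)=0$. Together with the transposed statement, this gives
$$S_{ac}S_{cb}=J_{ac}S_{cb}=S_{ac}J_{cb}=J_{ac}J_{cb}.\tag{A11}$$

By (ii), $J_{ab}$ is parallel along $\mathfrak m_{ab}$. Along any other summand, each product $S_{ac}S_{cb}$ is parallel too. Indeed, if one factor belongs to that summand, (A11) lets us replace it by the corresponding $J$. So every $J_{ab}$ is parallel in all directions.

Let $\mathcal A$ be the algebra generated by the $J_{ab}$. Expanding $J_{ab}=\sum_cJ_{ac}J_{cb}$ shows that $J_{ab}J_{ba}J_{ab}\subset J_{ab}$. So the off-diagonal blocks of $\mathcal A$ are exactly the $J_{ab}$. The same expansion shows that every $S'_{ab}$ annihilates $\mathcal A$ on both sides. Hence $[\mathfrak m,\mathcal A]\subset\mathcal A$. Since $\mathcal A$ is also parallel, it is locally constant.

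Put $H_0=\mathcal A\mathbb R^p$. The algebra $\mathcal A$ is closed under transposition, so it contains the projection onto $H_0$. Also $\Pi_a\mathcal A\subset\mathcal A$. The space $\mathfrak m$ is the direct sum of the off-diagonal skew elements of $\mathcal A$ and a part supported on $H_0^\perp$. So $\mathcal F$ is locally the product of an orbit as in 2) and a manifold of flags on $H_0^\perp$.

**Step 4: the remaining factor.** On $H_0^\perp$ we have $\xi\zeta=0$ whenever $\xi$ and $\zeta$ belong to different summands. By (A10), every sum of summands is then integrable. Frobenius' theorem gives product coordinates $(t_{ab})$ in which the derivatives with respect to $t_{ab}$ span $\mathfrak m_{ab}$.

For coordinate fields $\xi,\zeta$ in different summands, (A10) vanishes, and so $\partial_\xi\zeta=0$. Thus $\mathfrak m_{ab}$ depends on $t_{ab}$ only. Let $H_{ab}$ be the span of the ranges of its elements, over all values of $t_{ab}$. Since $\xi\zeta=0$ at every point, these fixed spaces are mutually orthogonal.

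For $c\ne a,b$, the projection $\Pi_c$ does not depend on $t_{ab}$, so it annihilates $H_{ab}$. The range of each $\xi\in\mathfrak m_{ab}$ is invariant under $\Pi_a$ at the same point. Changing $t_{ab}$ changes $\Pi_a$ by a matrix with range in $H_{ab}$. Hence $H_{ab}$ is invariant under $\Pi_a$ and $\Pi_b$ at every point.

The flag on $H_{ab}$ depends on $t_{ab}$ only. On the orthogonal complement of all the $H_{ab}$ it is constant, and we split that complement into the ranges of the $\Pi_a$. This proves 1) and 3). ∎

## Appendix B: Technical Lemmas

**Lemma B1.** Let $L$ be a linear space of symmetric matrices containing a positive definite one, and put
$$F(u)=\tfrac12\inf\{u^TPu-\log\det P:\ P\in L,\ P\succ0\}.$$
Let $U_0$ be the set where the infimum is attained.

1) $U_0$ is an open cone, $F$ is upper semicontinuous, and $F=-\infty$ outside $U_0$.

2) On $U_0$, the minimizer $P(u)$ is the unique solution of (1) with $T_\eta=L$. It is analytic, $P(cu)=c^{-2}P(u)$, and $\nabla F=P(u)u$.

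3) The derivative of $P$ in the direction $h$ is $-2Y(h)$, where $Y(h)\in L$ is defined by
$${\rm Tr}(Y(h)QAQ)=h\cdot Au\quad\text{for all }A\in L .$$
Hence $\nabla^2F=P-2N$ with $Nh=Y(h)u$. The matrix $N$ has range in $Lu$ and vanishes on $(Lu)^\perp$.

*Proof.* An infimum of continuous functions is upper semicontinuous. If $u^TAu>0$ for all nonzero positive semidefinite $A\in L$, the objective has compact sublevel sets and attains its minimum. Otherwise it tends to $-\infty$ along $P+tA$ for some such $A$.

The objective is strictly convex, with Hessian form $A\mapsto{\rm Tr}(AQAQ)$. The remaining claims follow from the implicit function theorem and differentiation of (1). ∎

**Lemma B2.** Let $T$ be an $m$-dimensional space of symmetric matrices whose nonzero elements have rank greater than $4m$. Let $\mathcal M\subset\mathbb R^p$ be a nonempty manifold of dimension $p-m$ with normal space $Tu$ at each point $u$. If $Z$ is symmetric and $u^TZu$ is constant on $\mathcal M$, then $Z\in T$.

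*Proof.* The vector $Zu$ is normal to $\mathcal M$, so $Zu=D(u)u$ for a smooth map $D:\mathcal M\to T$. Shrink $\mathcal M$ so that the differential of $D$ has constant rank.

The level set of $D$ through $u$ has dimension at least $p-2m$ and lies in $\ker(Z-D(u))$. So $Z-D(u)$ has rank at most $2m$. Any two values of $D$ thus differ by a matrix of rank at most $4m$, and so $D$ is constant. Hence $\mathcal M\subset\ker(Z-D)$.

Suppose that $Z\ne D$, and take $a\ne0$ in the range of $Z-D$. Then $a$ is normal to $\mathcal M$, so $a=E(u)u$ with $E(u)\in T$ smooth and nonzero. Some level set of $E$ has dimension at least $p-2m$. It lies in an affine space of dimension $p-{\rm rank}\,E(u)$. So ${\rm rank}\,E(u)\le2m$, a contradiction. ∎
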